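# The cost of residuals in principal Hessian direction analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal Hessian directions (pHd) can be computed from the responses or from least squares residuals. We ask what the residuals cost in sample size $n$ when the number $p$ of predictors is large. We assume normal predictors and a fixed multiple-index model with a finite fourth moment and nonzero Hessian eigenvalues of distinct magnitudes. In every such model, the leading residual-based directions are asymptotically uninformative when $n$ is below an explicit multiple of $p(\log p)^{1/3}$. The constant is exact when the population residual is bounded or sufficiently light-tailed. In contrast, pHd based on a bounded response is consistent whenever $n/p\to\infty$, including in models where the two versions have the same influence function. Clipping the residuals removes the logarithm. For models that are symmetric apart from a linear trend, we find the critical ratio $n/p$ above which a bounded continuous transformation of the residuals, subject to a condition on ties, can give informative leading directions. It is determined by a scalar fixed point equation and is strictly larger than the ratio needed when the trend is known.

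## 1. Introduction

Dimension reduction is most needed when there are many predictors, yet competing methods are often compared with the number of predictors held fixed. This paper shows that two methods which are equivalent to first order in such a comparison can need sample sizes of different orders.

Consider a response $Y$ and a $p$-dimensional predictor $X$ that follow the multiple-index model

$$Y=f(\mathcal B^\top X,\varepsilon), \tag{1}$$

where $\mathcal B$ has $K$ columns and $\varepsilon$ is independent of $X$. Li [9] proposed two versions of pHd for estimating the span of $\mathcal B$. One weights the predictor covariance by the centred responses ($\mathrm{PHD}_y$). The other weights it by the ordinary least squares (OLS) residuals ($\mathrm{PHD}_r$) and is often preferred [3; 15]. Prendergast and Smith [16] derived the influence measures of both versions. They found that the two can differ greatly, but coincide when $\operatorname{cov}(X,Y)=0$.

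For large $p$, much is known when each weight is a bounded function of its own response. Lu and Li [10] and Mondelli and Montanari [13] found phase transitions at $n\asymp p$. Kovačević, Zhang and Mondelli [7] treated multiple indices, and Krzakala, Mergny and Piccolo [8] treated matrix-valued weights. Orthonormal designs are studied in [4; 12], and Hessians along gradient descent in [14]. Chen and Candès [2] pointed out that one very large response can capture the leading eigenvector. An OLS residual, however, is unbounded and depends on the whole sample. We know of no earlier sample size threshold for $\mathrm{PHD}_r$.

Our first aim is to find that threshold. Fitting the regression imposes a barrier of order $p(\log p)^{1/3}$, even when the response is binary. Our second aim is to determine how much of the loss can be recovered by transforming the residuals.

## 2. Principal Hessian directions

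The following condition is assumed throughout.

**Condition 2.1.** *Model (1) holds with $X\sim N_p(\mu,\Sigma)$, where $\Sigma$ is any positive definite matrix. The index vector $T=\mathcal B^\top(X-\mu)$ is $N_K(0,I_K)$, the law of $(T,Y)$ does not depend on $p$, and $EY^4<\infty$. With $\mu_y=EY$,*

$$E\{(Y-\mu_y)TT^\top\}=\operatorname{diag}(\lambda_1,\dots,\lambda_K),\qquad |\lambda_1|>\dots>|\lambda_K|>0 .$$

The standardization of $T$ and the diagonal form only fix a basis. The population residual and its variance are

$$e=Y-\mu_y-E(YT)^\top T,\qquad \sigma^2=Ee^2 .$$

Since $E(eTT^\top)=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, we have $\sigma>0$.

Take an independent sample $(y_i,x_i)$ of size $n\ge p+2$, and let $S$ be the predictor covariance matrix with divisor $n$. For weights $w_1,\dots,w_n$, the estimated directions $\hat b_1,\hat b_2,\dots$ solve

$$\frac1n\sum_{i=1}^n w_i(x_i-\bar x)(x_i-\bar x)^\top b=\hat\lambda\, S b,\qquad b^\top Sb=1 . \tag{2}$$

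They are ordered by decreasing $|\hat\lambda|$, and within a multiple eigenvalue an $S$-orthonormal basis is chosen uniformly at random. This is Li's original, standardized form of the method.

$\mathrm{PHD}_y$ uses $w_i=y_i-\bar y$. $\mathrm{PHD}_r$ uses the residuals $r_i$ of the OLS fit with an intercept. For comparison we also consider $\mathrm{PHD}_e$, which uses the population residuals $e_i$ and so needs a known trend.

With the correlation taken over a new copy of $X$, we measure the quality of a direction by

$$\rho_k(b)=\operatorname{corr}^2(b^\top X,T_k),\qquad \rho(b)=\sum_{k=1}^K\rho_k(b).$$

Unless stated otherwise, limits are in probability as $p\to\infty$. We write $\kappa=p/n$.

## 3. Sample size thresholds

**Definition 3.1.** *A sequence $n_k=n_k(p)$ is a threshold for the $k$th direction if, for every $\delta\in(0,1)$,*

*(a) $n\ge(1+\delta)n_k$ implies $\rho_j(\hat b_j)\to1$ for all $j\le k$;*

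*(b) $n\le(1-\delta)n_k$ implies $\rho_k(\hat b_m)\to0$ for every fixed $m$.*

Put

$$n_k^0=p\left(\frac{2\sigma^2\log p}{\lambda_k^2}\right)^{1/3}.$$

The results of this section are proved in the Appendix (A.1–A.4).

**Theorem 3.1.** *In every model satisfying Condition 2.1, $\mathrm{PHD}_r$ has property (b) with $n_k=n_k^0$. In particular, if $p+2\le n\le(1-\delta)n_1^0$, then $\rho(\hat b_m)\to0$ for every fixed $m$.*

*Remark* 3.1. The exponent has a simple explanation. For small $\kappa$, an observation with a large weight $w$ creates a spurious eigenvalue near $\kappa w$. Fitting by OLS adds roughly normal noise of variance $\sigma^2\kappa$ to each residual, an effect familiar in high-dimensional regression [5]. The largest of these $n$ errors creates an eigenvalue near $\sigma\kappa^{3/2}\sqrt{2\log n}$, which matches $|\lambda_k|$ when $n\sim n_k^0$.

Say that a random variable $A$ has *tail type* $(\alpha,a)$, with $\alpha,a>0$, if $-\log P(|A|>x)\sim(x/a)^\alpha$ as $x\to\infty$. Call it *light* if $x^{-3}\log P(|A|>x)\to-\infty$. Bounded variables are light, as are those with $\alpha>3$.

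**Theorem 3.2.** *The following are thresholds for $\mathrm{PHD}_r$.*

*(i) If $e$ is light, $n_k=n_k^0$.*

*(ii) If $e$ has tail type $(3,a)$, $n_k=c\,p(\log p)^{1/3}$, where $c$ is the unique positive root of*

$$c|\lambda_k|=\max_{0\le u\le1}\left\{a u^{1/3}+\sigma\sqrt{2(1-u)/c}\right\}.$$

*(iii) If $e$ has tail type $(\alpha,a)$ with $\alpha<3$, $n_k=a\,p(\log p)^{1/\alpha}/|\lambda_k|$.*

The next result supplies the benchmark. It quantifies the effect noted in [2].

**Proposition 3.3.** *If $Y$ has tail type $(\alpha,a)$, then $a\,p(\log p)^{1/\alpha}/|\lambda_k|$ is a threshold for $\mathrm{PHD}_y$. If $Y$ is bounded, then $\rho_k(\hat b_k)\to1$ for all $k\le K$ whenever $n/p\to\infty$. The same statements hold for $\mathrm{PHD}_e$ with $e$ in place of $Y$.*

*Remark* 3.2. The tail exponent $3$ is therefore critical. Estimating the trend costs nothing to first order when $\alpha<3$, and it costs an unbounded factor when $\alpha>3$. At $\alpha=3$ it costs a constant factor greater than one, because the maximum in (ii) exceeds $a$.

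*Example* 3.1. Suppose that $Y$ is bounded and $\operatorname{cov}(X,Y)=0$. The two versions then have identical influence measures [16, Remark 4.1]. Nevertheless, at $n\sim p(\log p)^{1/4}$, $\mathrm{PHD}_y$ is consistent while the leading $\mathrm{PHD}_r$ directions are asymptotically uncorrelated with $T$. The sample has no outliers in the usual sense: the responses are bounded, and all Mahalanobis distances are $(1+o(1))\sqrt p$.

*Example* 3.2. Add a trend $\beta T_1$, with $\beta\ne0$, to the response in Example 3.1. The $\mathrm{PHD}_r$ threshold is unchanged. The $\mathrm{PHD}_y$ threshold becomes $|\beta|p\sqrt{2\log p}/|\lambda_k|$, so the residuals now win by an unbounded factor.

*Example* 3.3. Example 4.2 of [16] is $Y=\cos(2T-\pi/4)+\tau\varepsilon$ with standard normal $\varepsilon$. Here $E(YT)=\sqrt2\exp(-2)$ and $\lambda_1=-2\sqrt2\exp(-2)$. For $\tau>0$, the thresholds for $\mathrm{PHD}_y$ and $\mathrm{PHD}_r$ are respectively

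$$\frac p2\sqrt{\tau^2\exp(4)\log p}\qquad\text{and}\qquad\frac p2\sqrt{\{\tau^2\exp(4)+2\}\log p}.$$

*Remark* 3.3. If $M$ is the weighted covariance matrix in (2), the estimator in [16] uses $S^{-1}MS^{-1}$ in place of $S^{-1/2}MS^{-1/2}$. When $\Sigma=I_p$ and $n/n_k$ has a finite positive limit, these matrices differ by $o(1)$ in operator norm, by Lemma A.2 and $\|S-I_p\|\to0$. The proof of Theorem 3.2 then applies to both.

## 4. Transformed residuals

### 4.1. Clipping

The logarithm can be removed without any knowledge of the model.

**Theorem 4.1.** *Let $\hat\sigma^2=n^{-1}\sum r_i^2$, and let $w_i$ be $r_i$ clipped at $\pm\hat\sigma\sqrt{n/p}$. Then $\rho_k(\hat b_k)\to1$ for all $k\le K$ whenever $n/p\to\infty$.*

For fixed $p$ we have $\max|r_i|=o(\sqrt n)$, so this estimator equals $\mathrm{PHD}_r$ with probability tending to one. Its classical limit theory is therefore unchanged. Truncation of responses is standard in phase retrieval [2], and Lue [11] proposed trimming for pHd.

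### 4.2. The cost that remains

Now let $p/n$ converge to a limit in $(0,1)$, again denoted by $\kappa$. We ask whether any weights $w_i=\psi(r_i)$ give informative leading directions.

**Condition 4.1.** *The pairs $(T,e)$ and $(-T,e)$ have the same distribution.*

This covers an even link plus an arbitrary linear trend. Let $\xi$ be standard normal and independent of $(T,e)$. For $s\ge0$ define

$$\chi(s)=\max_{\|c\|=1}\operatorname{var}E\{(c^\top T)^2\mid e+\sigma\sqrt s\,\xi\}.$$

With $s=\kappa/(1-\kappa)$, a typical residual is distributed in the limit as

$$R=(1-\kappa)(e+\sigma\sqrt s\,\xi).$$

Call a bounded continuous $\psi$ *admissible* if $\psi(R)$ equals its essential supremum with probability less than $1-\kappa$. This rules out massive ties: if more than $n-p+1$ weights share the maximal value, the top eigenvalue is multiple. In this subsection eigenvalues are ordered by decreasing signed value. The other end of the spectrum corresponds to $-\psi$.

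**Theorem 4.2.** *Under Conditions 2.1 and 4.1, the equation*

$$\chi(s)=s \tag{3}$$

*has a unique root $s_r$, and $0<s_r<\chi(0)$. For the weights $\psi(r_i)$ the following hold.*

*(i) If $1/\kappa>1+1/s_r$, there are an admissible $\psi$ and a constant $c_0>0$ such that $\sum_{m=1}^{K+1}\rho(\hat b_m)\ge c_0$ with probability tending to one.*

*(ii) If $1/\kappa<1+1/s_r$, then $\rho(\hat b_m)\to0$ for every admissible $\psi$ and every fixed $m$.*

*For the weights $\psi(e_i)$, with $\psi$ bounded and measurable and with admissibility defined through $\psi(e)$, both statements hold with $\chi(0)$ in place of $s_r$.*

The proof is in the Appendix (A.5–A.6).

*Remark* 4.1. The value $1+1/\chi(0)$ is the counterpart of the thresholds for orthonormal designs in [4; 12]. The new feature is (3). The ratio $s$ sets both the information required and the amount of noise that hides it.

*Remark* 4.2. In (i) one may take

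$$\psi(x)=-\frac1{1+\theta\{H(x)-1\}},\qquad H(x)=E\{(c^\top T)^2\mid R=x\}, \tag{4}$$

where $c$ attains $\chi(s)$ and $s/\chi(s)<\theta<\sqrt{s/\chi(s)}$. As in [7; 13], this choice depends on the model. We allow $K+1$ directions because the error in the OLS fit may create one outlying eigenvalue of its own.

*Example* 4.1. Let $K=1$ and $Y=\operatorname{sign}(|T|-t_0)$, where $t_0$ is the median of $|T|$. Then $e=Y$, $\sigma=1$ and $\lambda_1\approx0.857$. Transformed responses need $n/p>1+\lambda_1^{-2}\approx2.36$. Transformed residuals need $n/p>1+x\approx2.8$, where

$$\lambda_1^2\,x\,E\tanh^2(x+\sqrt x\,\xi)=1 .$$

Untransformed residuals fail at every fixed ratio.

## 5. Conclusion

With many predictors, subtracting a fitted linear trend has a cost that the influence function does not show. It imposes a barrier of order $p(\log p)^{1/3}$ on $\mathrm{PHD}_r$. Clipping removes the logarithm. In symmetric models, no admissible transformation recovers the critical ratio $n/p$ that is available when the trend is known.

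The thresholds of Section 3 are first-order results on a slowly growing scale, and should not be read as sample size rules for moderate $p$. We have not treated the behaviour exactly at a threshold, or Theorem 4.2 without symmetry.

## Appendix A: Technical details

### A.1. Preliminaries

Order symbols are in probability, and "whp" means with probability tending to one. By passing to subsequences we assume that $\kappa$ converges. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $D[V]$ for the compression $P_VD|_V$. Standard bounds for Gaussian singular values, Gaussian quadratic forms and Lipschitz functions of a random rotation are used as in [18].

By affine equivariance we take $\mu=0$, $\Sigma=I_p$ and data matrix $\mathbf X=[\mathbf T,\mathbf Z]$, where $\mathbf Z$ is standard Gaussian and independent of $(\mathbf T,y)$. Let $C$ be the centring matrix, $V=\operatorname{col}(C\mathbf X)$ and $D=\operatorname{diag}(w_i)$. Equation (2) says that $v_m=C\mathbf X\hat b_m/\sqrt n$ is a unit eigenvector of $D[V]$ with eigenvalue $\hat\lambda_m$.

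Let $t_1,\dots,t_K$ be the orthonormal columns of $C\mathbf T(\mathbf T^\top C\mathbf T)^{-1/2}$. For fixed $m$,

$$\rho_k(\hat b_m)=\frac{\langle v_m,t_k\rangle^2}{\|\hat b_m\|^2}+o(1),\qquad (1-\sqrt\kappa)^2-o(1)\le\|\hat b_m\|^{-2}\le(1+\sqrt\kappa)^2+o(1). \tag{5}$$

The second statement follows from the extreme eigenvalues of $S$.

For the first, let $L=\operatorname{span}(\mathbf 1,\mathbf T)^\perp$ and write $C\mathbf Z=P_L\mathbf Z+C\mathbf T\Lambda$. Given $(\mathbf T,y,P_L\mathbf Z)$, the columns of $\Lambda$ are independent $N(0,(\mathbf T^\top C\mathbf T)^{-1})$. Splitting $\hat b_m=(b_T,b_Z)$ gives

$$\sqrt n\,v_m=C\mathbf T(b_T+\Lambda b_Z)+P_L\mathbf Zb_Z .$$

The conditioning variables determine $V$ and the weights. Together with the random choice of eigenbasis, they determine $v_m$ and $b_Z$. Thus $\|\Lambda b_Z\|=O(n^{-1/2})\|b_Z\|$. Since $\mathbf T^\top C\mathbf T/n\to I_K$, (5) follows. It is therefore enough to study $\langle v_m,t_k\rangle$.

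### A.2. Separating the residuals from the predictors

Put $\hat e=P_Ly$, which is nonzero whp. Put also $d=\hat e-r$ and $q=p-K-1$.

**Lemma A.1.** *Let $\eta\sim\mathrm{Beta}\{(p-K)/2,(n-p-1)/2\}$, $\xi\sim N_n(0,I_n)$ and a standard Gaussian $n\times q$ matrix $G$ be independent of each other and of $(\mathbf T,y)$. Set*

$$W=\operatorname{span}(\mathbf 1,\mathbf T,y,\xi),\qquad U=\operatorname{col}G,\qquad V_1=P_{W^\perp}U,$$

*and let $\omega$ be the normalized projection of $\xi$ onto $L\cap\hat e^\perp$. The joint law of $(\mathbf T,y,r,V)$ is realized by*

$$r=(1-\eta)\hat e+\sqrt{\eta(1-\eta)}\,\|\hat e\|\,\omega,\qquad V=\operatorname{span}(t_1,\dots,t_K,d)\oplus V_1 . \tag{6}$$

*The vectors $\mathbf 1,r,d,t_1,\dots,t_K$ form an orthogonal basis of $W$, and $U\cap\{\mathbf 1,r\}^\perp\subset V$.*

*Proof.* Given $(\mathbf T,y)$, the space $V_0=\operatorname{col}(P_L\mathbf Z)$ is a uniform $(p-K)$-dimensional subspace of $L$, and $d=P_{V_0}\hat e$. Hence $\eta=\|d\|^2/\|\hat e\|^2$ has the stated law. Since $\langle d,\hat e\rangle=\|d\|^2$,

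$$d=\eta\hat e-\sqrt{\eta(1-\eta)}\,\|\hat e\|\,\omega$$

for a unit vector $\omega\in L\cap\hat e^\perp$.

Invariance under orthogonal maps of $L$ that fix $\hat e$ shows that $\omega$ is uniform and independent of $\eta$. Invariance under those that also fix $\omega$ shows that $V_0\cap d^\perp$ is conditionally uniform among the $q$-dimensional subspaces of $L\cap\{\hat e,\omega\}^\perp$. The construction from $\xi$ and $G$ has exactly these laws. The last claim follows from $W+U=\operatorname{span}(\mathbf 1,r)\oplus V$. ∎

In this representation the residuals are independent of $G$. We have $\eta/\kappa\to1$ and $\|\hat e\|^2/n\to\sigma^2$. The sample regression coefficients of $e$ on $(1,T)$, and of $\xi$ on $(1,T,e)$, are $O(n^{-1/2})$. All entries of the regressors are $o(\sqrt n)$. Consequently

$$\max_i|\hat e_i-e_i|\to0,\qquad\max_i|\sqrt n\,\omega_i-\xi_i|\to0 . \tag{7}$$

In particular, when $\kappa\to0$ we have, uniformly in $i$,

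$$r_i=(1+o(1))e_i+(1+o(1))\sigma\sqrt\kappa\,\xi_i+o(1). \tag{8}$$

### A.3. Spurious eigenvalues

Call weights *regular* if they are functions of $(\mathbf T,y,r)$ such that

- $n^{-1}\sum w_i\to0$ and $n^{-1}\sum w_i^4=O(1)$;
- when $\kappa\to0$, also $n^{-1}\sum(w_i-w_i^0)^2\to0$, where either $w_i^0=e_i$ for all $i$ or $w_i^0=y_i-\mu_y$ for all $i$.

By (6) and (7), the weights of Section 3 are regular. Let $w_{(m)}$ be the $m$th largest of the $|w_i|$.

The vectors $\mathbf 1$, $(e_i/\sigma)$, $\xi$ and the columns of $\mathbf T$, each divided by $\sqrt n$, form an asymptotically orthonormal basis of $W$. Their fourth moments and the Cauchy–Schwarz inequality give

$$\|DP_W\|=O(1). \tag{9}$$

**Lemma A.2.** *For regular weights and fixed $m$,*

$$|\hat\lambda_m|\ge(1-o(1))\frac{\kappa\,w_{(2m+3)}}{1+\kappa}-o(1). \tag{10}$$

*If $\kappa\to0$, and $D[V_1]$ is extended by zero to $V$, then*

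$$\Big\|D[V]-\sum_k\lambda_kt_kt_k^\top-D[V_1]\Big\|\to0,\qquad\|D[V_1]\|\le(1+o(1))\kappa w_{(1)}+o(1). \tag{11}$$

*Proof.* Among the $2m+3$ weights of largest modulus, choose $m+2$ with a common sign. Let $J$ index them, and let $G_J$ consist of the rows $G_i$ with $i\in J$. The row space of $G_J$ has fixed dimension and is independent of the other rows. Uniformly over its unit vectors $x$,

$$\|G_Jx\|^2=(1+o(1))p,\qquad\|G_{J^c}x\|^2=(1+o(1))n,\qquad\sum_{i\notin J}w_i(G_ix)^2=o(n).$$

On the corresponding $(m+2)$-dimensional subspace of $U$, the Rayleigh quotient of $D$ or of $-D$ is therefore at least the right side of (10). Intersecting with $\{\mathbf 1,r\}^\perp$ leaves a subspace of $V$ of dimension at least $m$. The min-max principle gives (10).

Now let $\kappa\to0$. The unit vector $d/\|d\|$ is within $o(1)$ of $-\xi/\sqrt n$. By (9), regularity and the law of large numbers, the compression of $D$ to $\operatorname{span}(t_1,\dots,t_K,d)$ tends to $\operatorname{diag}(\lambda_1,\dots,\lambda_K,0)$. Since $V_1$ is conditionally uniform in $W^\perp$,

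$$E_G\|P_{V_1}DP_W\|_F^2\le\frac q{n-K-3}\|DP_W\|_F^2\to0 .$$

This proves the first part of (11).

Similarly $\|P_WP_U\|\to0$. By (9), the map $v\mapsto v-P_Wv$ from $U$ onto $V_1$ changes both $\|v\|^2$ and $v^\top Dv$ by $o(\|v\|^2)$. As $\|G^\top G/n-I\|\to0$, it remains to bound $\|G^\top DG\|/n$.

Fix $\delta>0$ and now let $J=\{i:\kappa|w_i|>\delta\}$. Then $|J|=O(n\kappa^2)=o(p)$, so $\|G_J\|^2\le(1+o(1))p$. These rows contribute at most $(1+o(1))\kappa w_{(1)}$.

For a fixed unit $x$, Bernstein's inequality gives an absolute constant $C_0$ such that

$$\Big|\sum_{i\notin J}w_i\{(G_ix)^2-1\}\Big|\le C_0\Big\{\Big(p\sum_i w_i^2\Big)^{1/2}+p\delta/\kappa\Big\}$$

with conditional probability at least $1-2\exp(-3p)$. Also $\sum_{i\notin J}w_i=o(n)$. A $1/4$-net of size at most $9^q$ shows that the rows outside $J$ contribute at most $2C_0\delta+o(1)$. Let $\delta\downarrow0$. ∎

**Lemma A.3.** *Let the weights be regular and let $\delta>0$.*

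*(i) If $\kappa\to0$ and $\kappa w_{(1)}\le|\lambda_k|-\delta$ whp, then $\rho_j(\hat b_j)\to1$ for $j\le k$.*

*(ii) If $\kappa\to0$ and $\kappa w_{(m)}\ge|\lambda_k|+\delta$ whp for each fixed $m$, then $\rho_k(\hat b_m)\to0$ for each fixed $m$.*

*(iii) If $\lim\kappa>0$ and $w_{(m)}\to\infty$ for each fixed $m$, then $\rho(\hat b_m)\to0$ for each fixed $m$.*

*Proof.* Part (i) follows from (11), the Davis–Kahan theorem and (5).

In (ii), (10) keeps $\hat\lambda_m$ away from $\lambda_k$. By (11),

$$|\hat\lambda_m-\lambda_k|\,|\langle v_m,t_k\rangle|\le\|(D[V]-\lambda_k)t_k\|\to0 .$$

In (iii), (10) gives $|\hat\lambda_m|\to\infty$, while $|\hat\lambda_m\langle v_m,t_k\rangle|\le\|Dt_k\|=O(1)$. In both cases (5) completes the proof. ∎

### A.4. Proofs for Section 3 and Theorem 4.1

*Proof of Theorem 3.1.* Whp at least $n/2$ indices have $|e_i|\le2\sigma$. Among them, the $m$th largest $|\xi_i|$ is $(1+o(1))\sqrt{2\log n}$. If $\kappa\to0$, then (8) gives

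$$\kappa w_{(m)}\ge(1-o(1))\sigma\kappa^{3/2}\sqrt{2\log p}-o(1)\ge(1-\delta)^{-3/2}|\lambda_k|-o(1),$$

and Lemma A.3(ii) applies.

If $\lim\kappa\in(0,1]$, rescale the weights to

$$\frac{\sqrt n\,r}{\|r\|}=\sqrt{1-\eta}\,\frac{\sqrt n\,\hat e}{\|\hat e\|}+\sqrt\eta\,\sqrt n\,\omega .$$

This leaves the directions unchanged. The rescaled weights are regular, and $w_{(m)}\to\infty$ by (7). Lemma A.3(iii) applies. ∎

*Proof of Theorem 3.2.* If $e$ is light, then $\max|e_i|=o\{(\log n)^{1/3}\}$. For $n\ge(1+\delta)n_k^0$, (8) therefore gives

$$\kappa w_{(1)}\le(1+\delta)^{-3/2}|\lambda_k|+o(1).$$

Lemma A.3(i) and Theorem 3.1 prove (i).

Now let $e$ have tail type $(\alpha,a)$. By Theorem 3.1 we may assume $\kappa\to0$. Put $A_i=(|e_i|/a)^\alpha$ and $B_i=\xi_i^2/2$, and fix a small $\delta>0$. Since $E\exp\{\theta(A_i+B_i)\}<\infty$ for $\theta<1$, whp

$$\max_i(A_i+B_i)\le(1+\delta)\log n .$$

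Conversely, for fixed $u\in(0,1)$, the event

$$A_i\ge(1-\delta)u\log n,\qquad B_i\ge(1-\delta)(1-u)\log n,\qquad e_i\xi_i\ge0$$

has probability $n^{-1+\delta+o(1)}$. It therefore occurs for a diverging number of indices. Using (8), a finite grid of values of $u$, and $\delta\downarrow0$, we obtain for each fixed $m$

$$\kappa w_{(m)}=(1+o(1))\Psi(n)+o(1),$$

where

$$\Psi(n)=\kappa\max_{0\le u\le1}\Big\{a(u\log n)^{1/\alpha}+\sigma\sqrt{2\kappa(1-u)\log n}\Big\}.$$

For large $p$, $\Psi$ decreases in $n$. Fix $x>0$. In case (iii), $\Psi(xn_k)\to|\lambda_k|/x$, because the second term contributes $O\{(\log p)^{1/2-3/(2\alpha)}\}$. In case (ii),

$$\Psi(xn_k)\to\frac1{xc}\max_u\Big\{au^{1/3}+\sigma\sqrt{2(1-u)/(xc)}\Big\}.$$

Both limits decrease strictly from $\infty$ to $0$ as $x$ increases, and they equal $|\lambda_k|$ at $x=1$. Parts (i) and (ii) of Lemma A.3 complete the proof. ∎

*Proof of Proposition 3.3.* For tail type $(\alpha,a)$ we have $w_{(m)}\sim a(\log n)^{1/\alpha}$ for each fixed $m$. For bounded weights, $\kappa w_{(1)}\to0$ whenever $\kappa\to0$. Apply Lemma A.3. ∎

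*Proof of Theorem 4.1.* Here $\hat\sigma\to\sigma$, so the clipping level diverges. Clipping is 1-Lipschitz, so (8) gives $n^{-1}\sum(w_i-e_i)^2\to0$, and the weights are regular. Finally $\kappa w_{(1)}\le\hat\sigma\sqrt\kappa\to0$. Apply Lemma A.3(i). ∎

### A.5. Compression onto a random subspace

Let $w$ be a bounded random variable with essential supremum $w_+$. Let $\kappa\in(0,1)$ and $s=\kappa/(1-\kappa)$. For $\zeta>w_+$ put

$$g(\zeta)=E\frac1{\zeta-w},\qquad\phi(\zeta)=\zeta-\frac{1-\kappa}{g(\zeta)},\qquad h_\zeta=\frac1{g(\zeta)(\zeta-w)},$$

and let $z_+=\inf\phi$. The Cauchy–Schwarz inequality shows that $\phi$ is convex. Also $Eh_\zeta=1$ and $\phi'(\zeta)=1-(1-\kappa)Eh_\zeta^2$, so

$$\phi'(\zeta)>0\iff\operatorname{var}h_\zeta<s. \tag{12}$$

The function $\phi$ maps the set where (12) holds bijectively onto $(z_+,\infty)$. As $\zeta\downarrow w_+$, the product $(\zeta-w_+)g(\zeta)$ decreases to $P(w=w_+)$. Hence

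$$z_+<w_+\iff P(w=w_+)<1-\kappa. \tag{13}$$

The next lemma is a real version of the subordination results used in [1; 4]. We give a proof for completeness.

**Lemma A.4.** *Let $\Delta$ be deterministic symmetric $N\times N$ matrices of bounded norm, with $\Delta\preceq w_+I$ and with spectral distribution tending to the law of $w$. Let $V_1$ be a uniform $q$-dimensional subspace, with $q/N\to\kappa$. Then, for each fixed $m$, the $m$th largest eigenvalue of $\Delta[V_1]$ tends to $z_+$. Moreover, if (12) holds and $z=\phi(\zeta)$, then for bounded deterministic vectors $a,a'$,*

$$a^\top(z-\Delta[V_1])^{-1}P_{V_1}a'-a^\top(\zeta-\Delta)^{-1}a'\to0 . \tag{14}$$

*Proof.* Take $\Delta=\operatorname{diag}(\Delta_i)$ and $V_1=\operatorname{col}G$, with $G$ standard Gaussian.

*Nonreal $z$.* For $\operatorname{Im}z>0$ set $F=G^\top(z-\Delta)G$. Then

$$Q=GF^{-1}G^\top=(z-\Delta[V_1])^{-1}P_{V_1}.$$

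Let $F_i$ be $F$ with the contribution of row $i$ removed. Whp $F^{-1}$ and all the $F_i^{-1}$ have norm $O(1/N)$, and $-\operatorname{Im}\operatorname{tr}F^{-1}$ is bounded away from zero. Since $F_i^{-1}-F^{-1}$ has rank one, concentration of quadratic forms gives $G_iF_i^{-1}G_i^\top=\operatorname{tr}F^{-1}+o(1)$ uniformly in $i$. By the Sherman–Morrison formula,

$$\max_i\Big|Q_{ii}-\frac1{\zeta_N-\Delta_i}\Big|\to0,\qquad\zeta_N=z+\frac1{\operatorname{tr}F^{-1}} .$$

The identity $\operatorname{tr}\{(z-\Delta)Q\}=q$ now yields $\zeta_N=z+(1-\kappa)/g(\zeta_N)+o(1)$. For large $\operatorname{Im}z$, the map $\zeta\mapsto z+(1-\kappa)/g(\zeta)$ is a contraction of $\{\operatorname{Im}\zeta\ge\operatorname{Im}z\}$, so $\zeta_N$ converges. By Vitali's theorem it converges on the whole upper half-plane to a deterministic analytic function $\zeta(z)$ with $\phi(\zeta(z))=z$.

Changing the signs of rows of $G$ shows that $EQ$ is diagonal. Also, $a^\top Qa'$ concentrates about its mean, being a Lipschitz function of a uniform rotation. This proves (14) for nonreal $z$, with $\zeta=\zeta(z)$. It also shows that the spectral distribution of $\Delta[V_1]$ has a limit, whose Cauchy transform is $\tilde g(z)=g(\zeta(z))/\kappa$.

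*Upper bound.* Gordon's theorem [6] states that a uniform subspace of codimension $l\to\infty$ whp misses a given closed subset of the sphere whose Gaussian width is at most $(1-\delta)\sqrt l$, for fixed $\delta>0$.

Fix $\zeta>w_+$ and $z'\in(\phi(\zeta),\zeta)$. The unit vectors with $v^\top\Delta v\ge z'$ lie in the ellipsoid $v^\top(\zeta-\Delta)v\le\zeta-z'$. Its squared Gaussian width is at most

$$(\zeta-z')\operatorname{tr}(\zeta-\Delta)^{-1}=N\{(\zeta-z')g(\zeta)+o(1)\}.$$

Since $(\zeta-z')g(\zeta)<1-\kappa$, whp $V_1$ contains no such vector. Thus the largest eigenvalue is at most $z_++o(1)$.

*Lower bound.* We follow an argument of Silverstein and Choi [17]. Let $z_*$ be the top of the limiting support. The formula

$$\zeta(z)=z+\frac{1-\kappa}{\kappa\tilde g(z)}$$

extends $\zeta$ analytically to $(z_*,\infty)$. There it is real, has positive derivative and tends to infinity.

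Suppose that $\zeta(z)=w_+$ at some point of this interval. Then $g=\kappa\,\tilde g\circ\zeta^{-1}$ extends analytically, with real values, to an interval around $w_+$. By Stieltjes inversion, $w$ has no mass near $w_+$, which is impossible.

Hence $\zeta(z)>w_+$ and $z=\phi(\zeta(z))\ge z_+$ for all $z>z_*$. Thus $z_*=z_+$, which proves the eigenvalue claim.

Finally, $\phi'(\zeta(z))=1/\zeta'(z)>0$ for $z>z_+$. Both terms in (14) are whp uniformly Lipschitz near such a $z$, so (14) extends to it from the upper half-plane. ∎

### A.6. Proof of Theorem 4.2

*The fixed point.* Adding independent noise cannot increase the variance of a conditional expectation, so $\chi$ is nonincreasing. It is continuous for $s>0$, by dominated convergence in the Gaussian convolution formula for the conditional expectation. Linear regression of $T_1^2$ on $e+\sigma\sqrt s\,\xi$ gives

$$\chi(s)\ge\frac{\lambda_1^2}{\sigma^2(1+s)}.$$

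Hence (3) has a unique root, and it is positive.

Suppose that $\chi(s)=\chi(0)$ for some $s>0$. Then some nonconstant $E\{(c^\top T)^2\mid e\}$ is almost surely a function of $e+\sigma\sqrt s\,\xi$. This is impossible, because the joint law of $e$ and $e+\sigma\sqrt s\,\xi$ is equivalent to the product of its marginals. Thus $s_r=\chi(s_r)<\chi(0)$.

*Reduction to fixed dimension.* As in [10; 13], we use a Schur complement. Put $w=\psi(R)$ and $s=\kappa/(1-\kappa)$. Since $R$ has full support and $\psi$ is continuous, all the weights are at most $w_+$.

By (6) and (7), the empirical law of the rows of the orthonormal basis of $W$ from Lemma A.1, scaled by $\sqrt n$, converges together with its second moments to the law of

$$A=\Big(1,\ \frac R{\sigma\sqrt{1-\kappa}},\ \frac{e-R}{\sigma\sqrt\kappa},\ T^\top\Big)^\top .$$

In this basis, for $\zeta>w_+$,

$$(\zeta-D)^{-1}[W]\to g(\zeta)\,E(h_\zeta AA^\top). \tag{15}$$

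Condition on everything except $G$, and apply Lemma A.4 to $\Delta=D[W^\perp]$. Its hypotheses follow from interlacing. Let $\zeta$ satisfy (12) and put $z=\phi(\zeta)$. By (14), the Schur complement of the $V_1$ block in $z-D[W\oplus V_1]$ equals

$$z-D[W]-P_WDP_{W^\perp}(\zeta-\Delta)^{-1}P_{W^\perp}DP_W+o(1).$$

By block inversion, this is $(z-\zeta)I+\{(\zeta-D)^{-1}[W]\}^{-1}+o(1)$. By (15), it tends to

$$\frac1{g(\zeta)}\Big[\{E(h_\zeta AA^\top)\}^{-1}-\frac1{1+s}I\Big].$$

Deleting the rows and columns for $\mathbf 1$ and $r$ gives the limit $M(z)$ of the Schur complement in $z-D[V]$. By Condition 4.1, $M(z)$ is block diagonal. It has one scalar block, corresponding to $d$, and the block

$$M_T(z)=\frac1{g(\zeta)}\Big[\{E(h_\zeta TT^\top)\}^{-1}-\frac1{1+s}I_K\Big]. \tag{16}$$

The finite-sample Schur complement has derivative at least $I$ in $z$. Hence $M(z')-M(z)\succeq(z'-z)I$ for $z'>z>z_+$, and $M$ is singular at no more than $K+1$ points. At every other $z>z_+$, whp the number of eigenvalues of $D[V]$ above $z$ equals the number of negative eigenvalues of $M(z)$.

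*Part (ii).* Here $s>s_r$, so $\chi(s)<s$. We use the Cauchy–Schwarz inequality as in [13]. For a unit vector $c$, (12) gives

$$E\{h_\zeta(c^\top T)^2\}-1=\operatorname{cov}\big[h_\zeta,E\{(c^\top T)^2\mid R\}\big]\le\sqrt{s\chi(s)}<s .$$

Also, $1/g(\zeta)=(\zeta-z)/(1-\kappa)$ increases with $z$, so it is at least $(w_+-z_+)/(1-\kappa)$. This bound is positive by (13) and admissibility. Hence there is a $\delta>0$ with $M_T(z)\succeq2\delta I$ for all $z>z_+$.

Let $P_T=\sum_kt_kt_k^\top$. Replacing $D[V]$ by $D[V]+\delta P_T$ leaves the scalar block unchanged and keeps the other block positive definite. At each nonexceptional $z>z_+$, the two operators therefore have whp the same number of eigenvalues above $z$. For both, the $m$th eigenvalue is at least $z_+-o(1)$, by interlacing and Lemma A.4. So their $m$ largest eigenvalues differ by $o(1)$.

By Ky Fan's principle, the sum of these differences is at least $\delta\sum_{j\le m}\|P_Tv_j\|^2$. Thus $\|P_Tv_m\|\to0$, and (5) proves (ii).

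*Part (i).* Here $\chi(s)>s$. Take $\psi$ as in (4), and put $h=1+\theta\{H(R)-1\}$. Since $h\ge1-\theta>0$ and $H$ is continuous, $\psi$ is bounded, continuous and negative. By the choice of $\theta$,

$$\operatorname{var}h=\theta^2\chi(s)<s,\qquad E\{h(c^\top T)^2\}=1+\theta\chi(s)>1+s .$$

For $\zeta>0$, $h_\zeta$ is proportional to $h/(1+\zeta h)$, and it tends to $h$ in $L^2$ as $\zeta\downarrow0$. Both inequalities therefore hold for $h_\zeta$ when $\zeta$ is small. By (12) and (16), there is a $z_0>z_+$ at which $M(z_0)$ is invertible and $M_T(z_0)$ has a negative eigenvalue.

Block inversion shows that $(z_0-D[V])^{-1}$ has norm bounded by a constant whp, and that its compression to $\operatorname{span}(t_1,\dots,t_K)$ tends to $M_T(z_0)^{-1}$. Thus, for some unit vector $t$ in this span and some constant $c_1>0$, whp

$$\sum_j\frac{\langle t,v_j\rangle^2}{z_0-\hat\lambda_j}\le-c_1 .$$

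The denominators are bounded away from zero. By interlacing, only the first $K+1$ can be negative. Hence $\sum_{j\le K+1}\langle t,v_j\rangle^2$ is bounded away from zero, and (5) gives the claim.

Some eigenvalue exceeds $z_0$ and none exceeds $w_+$, so $z_+<w_+$. By (13), $\psi$ is admissible.

*Known trend.* For the weights $\psi(e_i)$, take $w=\psi(e)$. Then (15) follows from the law of large numbers, without continuity of $\psi$. The rest of the proof is unchanged, with conditioning on $e$ in place of $R$, and with $\chi(0)$ in place of $\chi(s)$. ∎
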